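# Lower Bounds for the Primal-Dual Algorithm for Fault-Tolerant Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract**

In metric fault-tolerant facility location, client $j$ must be served by $r_j$ distinct open facilities. When all $r_j$ are equal, the primal-dual algorithm of Swamy and Shmoys has approximation ratio at most 1.61. Cost scaling and greedy augmentation lower this to 1.52, and Lagrangian relaxation gives a ratio of 4 for the $k$-median version. These algorithms are well defined for unequal requirements, and we show that none of the three guarantees extends to that case. The ratio of the basic algorithm is at least 3. With any fixed scaling factor and any augmentation rule, it exceeds 2.56. The ratio of the $k$-median algorithm is unbounded, even if every requirement is 1 or 2.

The constant 3 is sharp in two senses. It is the infimum of the service-cost factors in the bifactor guarantees of the basic algorithm. It is also the exact ratio when the algorithm is followed by local search, run to a local optimum. We do not determine the exact ratio of the basic algorithm alone, but we place it between 3 and 6.58.

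## 1 Introduction

An instance of *fault-tolerant facility location* (FTFL) consists of facilities and clients in a metric space with distances $c_{ij}$. Facility $i$ costs $f_i$ to open, and client $j$ has an integer requirement $r_j\ge1$. A solution opens some facilities and assigns each client $j$ to $r_j$ distinct open ones. It pays the opening costs (the *facility cost*) and the lengths of all assignments (the *service cost*). Uncapacitated facility location (UFL) is the case $r_j=1$. The standard linear relaxation is

$$\min\ \sum_i f_iy_i+\sum_{i,j}c_{ij}x_{ij}\quad\text{s.t.}\quad \sum_i x_{ij}=r_j\ \ \forall j,\qquad 0\le x_{ij}\le y_i\le 1\ \ \forall i,j. \tag{P}$$

An algorithm is a *$(\gamma_f,\gamma_c)$-approximation* if its cost is at most $\gamma_fF^*+\gamma_cC^*$ whenever $F^*$ and $C^*$ are the facility and service costs of a feasible solution to (P).

Swamy and Shmoys [15] obtain a ratio of 2.076 for FTFL by rounding (P). For *uniform* requirements they do much better with a primal-dual algorithm $\mathcal A$, which extends that of Jain, Mahdian and Saberi [10]. In that case $\mathcal A$ has ratio at most 1.61, and is both a $(1,2)$- and a $(1.11,1.78)$-approximation. These bounds lead to a ratio of 1.52 for FTFL and of 4 for fault-tolerant $k$-median.

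The description of $\mathcal A$ does not need uniformity. Its analysis uses uniformity in a single application of the triangle inequality, which Swamy and Shmoys point out explicitly. One may therefore hope that a better argument would remove the assumption. We show that no argument can. With unequal requirements:

- The ratio of $\mathcal A$ is at least 3, and $\mathcal A$ is not a $(\gamma_f,\gamma_c)$-approximation if $\gamma_c<3$, however large $\gamma_f$ is. Three distinct requirement values already force a ratio of at least 1.8 (Theorem 2.2).
- $\mathcal A$ is not a $(\gamma_f,\gamma_c)$-approximation if $\gamma_f<5/2$, however large $\gamma_c$ is. With any fixed scaling factor, followed by any rule for opening further facilities, the ratio exceeds 2.56 (Theorem 5.4). So no setting of the scaling factor in the 1.52-algorithm even recovers 2.076.
- The $k$-median algorithm of [15] has unbounded ratio for requirements in $\{1,2\}$ (Theorem 7.2).

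We also prove two upper bounds that match the constant 3. For $0<\epsilon\le3$, $\mathcal A$ is a $\big(\frac92+\frac32\ln\frac{12}{\epsilon},\,3+\epsilon\big)$-approximation (Theorem 6.3). If its output is improved to a local optimum by moves of bounded size, the ratio is exactly 3 (Theorem 6.6).

Our lower bounds concern these algorithms and are not hardness results. They hold for every way of breaking ties.

**Related Work.** FTFL was introduced by Jain and Vazirani [11], whose primal-dual algorithm loses a factor logarithmic in $\max_j r_j$. The constant ratios in the literature for general requirements all rely on LP rounding: 2.408 by Guha, Meyerson and Munagala [5], 2.076 in [15], and 1.725 by Byrka, Srinivasan and Swamy [2]. The bound 1.61 for uniform requirements was also obtained by Jain et al. [9]. Scaling and greedy augmentation come from [4, 3, 13].

FTFL inherits from UFL the 1.463 hardness bound of Guha and Khuller [4], which has recently been matched for UFL [14, 8]. Lower bounds for $\mathcal A$ that come from UFL cannot exceed 1.61, or 1.52 after scaling and augmentation. We know of no earlier instance that exceeds these values.

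Dual fitting with unequal requirements has been studied for the variant in which a site may hold several facilities. Xu and Shen [16] claimed a ratio of 1.861, but Yan and Chrobak [18] report that the analysis appears to be flawed. The closest negative result that we know is in Yan's thesis [17]. It shows that a natural dual-fitting *analysis* of a greedy algorithm for that variant loses a factor $\Omega(\log n/\log\log n)$. Our examples bound the cost of the solution itself.

For $k$-median, Hajiaghayi et al. [7] give a 93-approximation for general requirements. They remark that the technique of [15] does not apply even to requirements 1 and 2, and Theorem 7.2 shows that the algorithm itself fails there. For UFL, the locality gap of 3 is due to Arya et al. [1].

**Our Techniques.** A client that contributes to a facility in $\mathcal A$ lowers its offers to all other facilities once its requirement is met. We exploit this repeatedly. Our instances have many distance scales, and the requirements grow with the scale. One set of *base facilities* serves the clients of all scales well. At each scale the clients almost pay for the base facilities, but then open a small shared set of expensive facilities and withdraw their offers. The shared set is too small to help the next scale. A single scale uses the familiar pattern of distances 1 and 3 from [4, 1]. The new feature is that all scales reuse the same base facilities.

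To defeat cost scaling, we add facilities that stay closed at their own scale and are opened much later by clients of a larger scale. The upper bounds replace the step that needs uniformity by a matching between the algorithm's facilities and those of the comparison solution.

## 2 A simple lower bound of 3

### 2.1 The algorithm

We restate $\mathcal A$ [15, Section 6.1] in a convenient form. Write $z^+=\max(z,0)$. A clock $t$ runs from 0, and initially all facilities are closed. Client $j$ is *active* while fewer than $r_j$ open facilities lie within distance $t$ of it. Its *radius* $u_j$ equals $t$ while it is active. Afterwards, $u_j$ is the distance to its $r_j$-th nearest open facility.

Client $j$ *offers* $(u_j-c_{ij})^+$ to each closed facility $i$. A facility is opened when its total offer reaches its cost. Facilities are opened one at a time, and the radii are updated after each opening. Thus, at all times,

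$$\sum_j (u_j-c_{ij})^+\le f_i\qquad\text{for every closed facility } i. \tag{1}$$

When no client is active, each client $j$ is assigned to its $r_j$ nearest open facilities.

For a constant $\delta>0$, let $\mathcal A_\delta$ denote any algorithm of the following form. It runs $\mathcal A$ with opening costs $\delta f_i$, opens further facilities by an arbitrary rule, and reassigns the clients. The 1.52-algorithm of [15] has this form with $\delta=1.504$.

We allow clients to have rational weights, which multiply their offers and service costs. This loses no generality: multiply all weights and opening costs by a common denominator, and replace each client by co-located copies.

### 2.2 Towers

Fix $d\in(0,1]$ such that $10/d$ is an integer, and let $s_k=(10/d)^k$. A *level-0 block* is a single *base facility* of cost $\lambda$. Let $N_k$ denote the number of base facilities in a level-$k$ block.

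A level-$k$ block is assembled from copies of the level-$(k-1)$ block, called its *parts*. For each part we create a *level-$k$ client* with requirement $N_{k-1}$ and weight $1/s_k$. It is joined to every point of its part by an edge of length $ds_k$. We then join some new facilities to the new clients by edges of length at least $s_k$, so that the block has diameter at most $8s_k$. A *tower* of height $H$ is a level-$H$ block with its shortest-path metric.

Every edge leaving a level-$k$ block has length at least $ds_{k+1}=10s_k$. Hence higher levels do not change distances inside the block. A level-$k$ client is at distance exactly $ds_k$ from each facility in its part, and no facility is closer.

**We measure the distances and the radius of a level-$k$ client in units of $s_k$.** Since its weight is $1/s_k$, these numbers give its offers and its service cost directly.

*Round $k$* is the time interval $(ds_k,5s_k]$, and the *local time* in this round is $t/s_k$. The rounds are disjoint. A level-$k$ client offers nothing before round $k$. If it becomes inactive in that round, it never offers anything to a facility outside its level-$k$ block.

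Let $N=N_H$. The *reference solution* opens all base facilities and assigns each client to those in its part. At every level the parts partition the base facilities, so this solution has

$$F^*=\lambda N,\qquad C^*=dHN. \tag{2}$$

The simplest kind of level is a *star level*. Its blocks have $M$ parts, where $M$ is a large integer. Its new facilities, the *centers*, are joined to all $M$ new clients by edges of length $s_k$. A new client is then at distance $d$ from its own part, 1 from the centers, and $2+d$ from the other parts.

### 2.3 The instance

Let $d=1$, $\lambda=2$ and $\eta\in(0,1)$. The tower $\mathcal T_1$ has $L$ star levels, so $N_k=M^k$. A level-$k$ block receives $(M-1)^{k-1}$ new centers, each of cost $(2-\eta)M$.

**Lemma 2.1** *On $\mathcal T_1$, algorithm $\mathcal A$ opens every center and no base facility. Each client $j$ ends with exactly $r_j$ open facilities at distance 1.*

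**Proof :** By induction, a level-$k$ block contains $M^k-(M-1)^k$ centers of all levels. So the centers in the part of a level-$k$ client, together with the new centers of its block, number exactly $M^{k-1}$. This is its requirement.

Suppose that when round $k$ begins, exactly the centers of lower levels are open. Then the lower-level clients have radius 1 and offer nothing. Before local time 3, a level-$k$ client stays active until all new centers of its block are open. At local time $\tau$, each new center is offered $M(\tau-1)$ and each base facility is offered $\tau-1$. Hence all new centers open at $\tau=3-\eta$, when the base facilities are offered $2-\eta<\lambda$. The level-$k$ clients then become inactive with radius 1. ■

**Theorem 2.2** *On instances with $L$ distinct requirement values, the ratio of $\mathcal A$ is at least $3L/(L+2)$. For arbitrary requirements, its ratio is at least 3, and it is not a $(\gamma_f,\gamma_c)$-approximation for any $\gamma_f$ and any $\gamma_c<3$. The ratio of $\mathcal A_\delta$ for arbitrary requirements is at least $1+2/\delta$.*

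**Proof :** By Lemma 2.1, the output on $\mathcal T_1$ has service cost $LN$ and facility cost
$$(2-\eta)N\sum_{k=1}^L(1-1/M)^{k-1}.$$
Divided by $N$, the facility cost tends to $2L$ as $M\to\infty$ and $\eta\to0$. By (2), $F^*=2N$ and $C^*=LN$. This proves the first claim, and letting $L\to\infty$ proves the second.

For the third, divide all opening costs by $\delta$, so that $\mathcal A_\delta$ runs $\mathcal A$ on $\mathcal T_1$. No additional facility can lower the service cost. So the ratio is at least $(2L/\delta+L)/(2/\delta+L)$ for every $L$. ■

## 3 A lower bound for every scaling factor: an overview

Scaling weakens $\mathcal T_1$ because its reference solution pays mainly for service. A bound that survives scaling needs a reference solution that pays almost only for facilities. We therefore take $d$ close to 0.

Consider a star level whose centers open at local time 2. It costs the algorithm about $2N$. Its clients end with radius 1, so they now leave a standing offer of about 1 on every base facility. Only about $\lambda$ such levels fit before the base facilities open, which gives a ratio of 2.

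To go further we use *grid levels*. A grid level costs the algorithm about $4N$ and leaves a standing offer of 2, which by itself is no better. However, it has a second set of facilities whose opening reduces this offer to about 1. That makes room for one more star level.

The difficulty is that the second set is large. Once open, it helps the clients of all higher levels to meet their requirements, so they pay less. We price these facilities so that they stay closed until *every* grid level has paid. They then open one level at a time, each triggered by the growing offer of a star client. With $L$ grid levels and $\lambda\approx2L$, the grid levels cost about $4LN$. The additional star levels cost between $2N$ and 0 each, for a total of about $LN$. The ratio is therefore about $5/2$.

## 4 Construction details

Fix $L$ and $d<1/6$, and let $\lambda=2L+5$. The tower $\mathcal T_2$ has height $2L+3$.

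**Grid levels.** Levels $k=1,\dots,L$ are grid levels. Let $m_k=L+2-k$. A level-$k$ block has $Mm_k$ parts, arranged in $M$ *rows* of $m_k$ parts each. It has two kinds of new facilities.

- *Hubs* cost $2Mm_k$. They are joined to all new clients by edges of length $(2+d)s_k$.
- Each row has its own *row facilities*, joined to the new clients of that row by edges of length $s_k$. They cost
$$g_k=m_k(1+d)+2(L-k)+(k+2)(1-d)+\tfrac32. \tag{3}$$

The block has diameter at most $(6+2d)s_k$. A new client is at distance $d$ from its own part and 1 from the row facilities of its row. It is at distance $2+d$ from the hubs and from the other parts of its row. All remaining facilities are farther than $4+d$.

**Star levels.** Levels $L+p$, for $p=1,\dots,L+3$, are star levels. Their centers cost $M$.

**The schedule.** We will show that $\mathcal A$ opens the following facilities and no others.

S1. The hubs of level $k$ open in round $k$, at local time $4+d$.

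S2. The row facilities of level $k$ open in round $L+k+3$, at local time $d+\frac32$.

S3. The centers of level $k$ open in round $k$, at local time 2.

**Numbers of facilities.** We define these level by level from the schedule. Consider one kind of level-$k$ facility, and let $n$ be the number of facilities in a single part that are scheduled before it. For hubs, a block receives $N_{k-1}-m_kn$. For row facilities, each row receives $N_{k-1}-n$. For centers, a block receives $N_{k-1}-n$. We call each such group of identical facilities a *batch*.

## 5 Analysis

We first estimate the batch sizes (Lemma 5.1). We then verify the schedule (Lemma 5.2) and compute its cost (Lemma 5.3). Throughout, $L$ and $d$ are fixed, $M$ is sufficiently large, and $o(1)$ refers to $M\to\infty$. Let $D_\ell=1-\ell/(L+1)$.

**Lemma 5.1** *Divided by $N_{k-1}$, the size of a level-$k$ batch is $1-o(1)$ for hubs, $D_{k-1}+o(1)$ for row facilities, and $D_{(p-3)^+}+o(1)$ for the centers of level $k=L+p$. In particular, all batches are nonempty. Every block has fewer non-base facilities than base facilities.*

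**Proof :** We use induction on the level, and count the facilities of a block relative to its number of base facilities. A level-$k$ batch has size at most $N_{k-1}\le N_k/M$. So the hubs and centers of all levels contribute $o(1)$. The row facilities of level $\ell$ contribute
$$\frac{D_{\ell-1}}{m_\ell}+o(1)=\frac1{L+1}+o(1).$$

No row facility is scheduled before any hub. The row facilities scheduled before those of level $k$ belong to levels $1,\dots,k-1$. The ones scheduled before the centers of level $L+p$ belong to levels $1,\dots,p-3$. This gives the three sizes. Finally, all non-base facilities together contribute at most $L/(L+1)+o(1)<1$. ■

**Lemma 5.2** *On $\mathcal T_2$, algorithm $\mathcal A$ follows the schedule S1–S3.*

**Proof :** Suppose the run has agreed with the schedule up to some moment. We determine the radii and offers up to that moment, and show that the next opening agrees with the schedule too. By Lemma 5.1, no client can meet its requirement from the open facilities of its own part.

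*Radii.* Up to local time 2, a star client reaches only its own part and the centers of its block. By the choice of the batch size, it stays active until the last of these centers opens. From then on its radius is 1.

Up to local time $4+d$, a grid client reaches only the $m_k$ parts of its row, its row facilities (still closed), and the hubs. So it stays active until the last hub of its block opens. Its radius then becomes $2+d$. Only its own part and its row facilities are closer than that, and they meet its requirement exactly when the last of these row facilities opens. From then on its radius is 1.

Thus a radius drops only when a batch of the client's own level is completed. In particular, the offers to the closed members of a batch do not change while the batch is being opened.

*Offers.* Consider a facility inside a part of a level-$k$ block. The total offer it receives from level-$k$ clients is as follows.

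| Level $k$ | During round $k$ | Afterwards |
|---|---|---|
| grid | at most $4+2(m_k-1)=2m_k+2$ | 2, and then $1-d$ once the level-$k$ row facilities are open |
| star | $\tau-d$ at local time $\tau\le2$ | $1-d$ |

We now check each kind of facility.

*Hubs and centers.* Until its scheduled time, such a facility receives offers only from its own level. At local time $\tau$, a hub is offered $Mm_k(\tau-2-d)^+$ and a center is offered $M(\tau-1)^+$. These amounts first reach the costs at $\tau=4+d$ and $\tau=2$ respectively.

*Row facilities of level $\ell$.* Put $B=m_\ell(1+d)+2(L-\ell)$. In round $\ell$, the offer is at most $m_\ell(3+d)=B+4$. In round $k$, for $\ell<k\le L$, it is at most
$$m_\ell(1+d)+2(k-1-\ell)+2m_k+2=B+4.$$
Since $d<1/6$, we have $g_\ell\ge B+3(1-d)+\frac32>B+4$. So the facility stays closed in these rounds.

In round $L+p$, for $p\le\ell+3$, the offer at local time $\tau\le 2$ is
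$$B+(p-1)(1-d)+(\tau-d).$$
For $p\le\ell+2$ this is at most $B+(\ell+2)(1-d)+1<g_\ell$. For $p=\ell+3$ it first reaches $g_\ell$ at $\tau=d+\frac32<2$, as scheduled.

*Base facilities.* In round $k\le L$, the offer is at most $2(k-1)+2m_k+2=2L+4<\lambda$. When round $L+p$ begins, at least $p-4$ grid levels have opened their row facilities. So in that round the offer is less than
$$\big(2L-(p-4)\big)+(p-1)+2=\lambda.$$

No offer grows between rounds, so the proof is complete. ■

**Lemma 5.3** *Let $F$ be the facility cost of the output on $\mathcal T_2$, and let $G$ be the service cost of its grid clients. Then $F\ge(\frac92L-o(1))N$ and $G\ge(\frac12L-o(1))N$. Opening $b$ more facilities lowers $G$ by at most $bL$.*

**Proof :** We divide all costs by $N$, use Lemma 5.1, and omit the $o(1)$ terms. The hubs of each grid level cost 2, for a total of $2L$. By (3), the row facilities cost
$$\sum_{\ell=1}^L\frac{g_\ell}{L+1}=\frac{2L^2+(\frac92-d)L}{L+1}\ge2L.$$
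The centers of level $L+\ell+3$ cost $D_\ell$, and $\sum_{\ell=1}^LD_\ell=L/2$. Adding these gives the bound on $F$.

Each grid client uses all its row facilities, at distance 1. This costs $\sum_{\ell=1}^LD_{\ell-1}\ge L/2$.

Finally, every closed facility is a base facility. It is closer than 1 to exactly one grid client of each level, and each grid client has radius 1. So it saves the grid clients at most $L$ in total. ■

**Theorem 5.4** *For arbitrary requirements, $\mathcal A$ is not a $(\gamma_f,\gamma_c)$-approximation for any $\gamma_f<5/2$ and any $\gamma_c$. For every fixed $\delta>0$, the ratio of $\mathcal A_\delta$ is at least*
$$\max\Big\{1+\frac2\delta,\ \frac{9+\min(\delta,2)}4\Big\}>2.56 .$$

**Proof :** By Lemma 5.3, $\mathcal A$ pays at least $(5L-o(1))N$ on $\mathcal T_2$. By (2), $F^*=(2L+5)N$ and $C^*=d(2L+3)N$. Letting $M\to\infty$, then $d\to0$, then $L\to\infty$ proves the first claim.

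For the second, divide the opening costs of $\mathcal T_2$ by $\delta$, and let $\mu=\min(\delta,2)$. Suppose that $\mathcal A_\delta$ opens $b$ further facilities. Since $\lambda>\mu L$, its cost multiplied by $\delta$ is at least
$$F+b\lambda+\mu(G-bL)\ \ge\ F+\mu G\ \ge\ \Big(\frac{9+\mu}2L-o(1)\Big)N.$$
The optimum multiplied by $\delta$ is at most $F^*+\delta C^*$. The same limits give the ratio $(9+\mu)/4$.

The bound $1+2/\delta$ is from Theorem 2.2. It exceeds 2.56 for $\delta\le1.28$, and $(9+\mu)/4$ exceeds 2.56 for $\delta\ge1.28$. ■

For the value $\delta=1.504$ used in [15], the bound is 2.626.

## 6 The constant 3 is sharp

In this section the instance and its requirements are arbitrary.

### 6.1 The service-cost factor

Let $t_i$ be the time at which $\mathcal A$ opens facility $i$. Let $\alpha_j^{(c)}$ be the $c$-th smallest value of $\max(t_i,c_{ij})$ over the opened facilities. As in [15], the output costs
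$$\sum_j\sum_{c\le r_j}\alpha_j^{(c)}. \tag{4}$$
To see this, consider the current facility cost plus the current service cost, with each assignment length capped at $t$. An opening leaves this quantity unchanged. Between openings it grows at a rate equal to the number of pairs $(j,c)$ with $c\le r_j$ and $\alpha_j^{(c)}>t$.

We will bound (4) by a weighted sum of the inequalities (1), taken at different times. Fix $\epsilon\in(0,3]$, and define
$$\psi_b(\rho)=3(\rho-b)^++(3+\epsilon)b=3\max(\rho,b)+\epsilon b.$$
Note that $\psi_b(\rho)\ge2\rho+b$. Let $h(w)=\min\big(\frac3{2w},\frac9{w^2}\big)$ for $w\ge\epsilon/2$. For $\sigma>0$, let $\nu_\sigma$ be the image of the measure $h(w)\,dw$ under the map $w\mapsto\sigma(w+\frac32)$. Its total mass is
$$\kappa=\tfrac32\ln\tfrac{12}\epsilon+\tfrac32 .$$
Let $\nu_0=0$.

**Lemma 6.1** *Let $\rho,b,\sigma\ge0$ with $\sigma\le\rho+b$, and let $\alpha\ge\psi_b(\rho)$. Then*
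$$\int_0^\alpha(\tau-\rho-\sigma)^+\,d\nu_\sigma(\tau)\ \ge\ \min\big(\alpha-\psi_b(\rho),\,3\sigma\big).$$

**Proof :** The case $\sigma=0$ is trivial, so by scaling assume that $\sigma=1$. Put $\theta=\rho-\frac12$ and
$$I(v)=\int_{\epsilon/2}^v(w-\theta)^+h(w)\,dw.$$
The left side of the claim is $I(\alpha-\frac32)$.

Let $v_0=\max(3\theta,\epsilon/2)$. We have $\psi_b(\rho)\ge3\rho$. We also have $\psi_b(\rho)\ge(3+\epsilon)/2$. This is clear if $b\ge\frac12$, and otherwise it follows from $\rho\ge1-b$ and $\epsilon\le3$. Hence $\psi_b(\rho)-\frac32\ge v_0$. Since $I$ is nondecreasing, it suffices to show that $I(v_0+z)\ge z$ for $0\le z\le3$.

For $w\ge v_0$ we have $w-\theta\ge\frac23w$, so the integrand is at least $\min(1,6/w)$. If $\theta\le1$, then $v_0+3\le6$ and we are done.

Let $\theta>1$, so that $v_0=3\theta$. The interval $[v_0,v_0+z]$ contributes at least $z-3\frac{\theta-1}{\theta+1}$. The interval $[\frac32\theta,3\theta]$ lies above $\epsilon/2$, and contributes
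$$J(\theta)=\int_{3/2}^3(s-1)\min\Big(\frac{3\theta}{2s},\frac9{s^2}\Big)\,ds.$$
The function $J$ is nondecreasing, with
$$J(1)=\tfrac32\big(\tfrac32-\ln2\big)>1,\qquad J(2)=2J(1)>2,\qquad J(4)=9\big(\ln2-\tfrac13\big)>3.$$
On $[1,2]$, $[2,4]$ and $[4,\infty)$, the loss $3\frac{\theta-1}{\theta+1}$ is at most 1, 2 and 3 respectively. So $J(\theta)$ covers it. ■

**Tokens and targets.** By linearity, it suffices to compare $\mathcal A$ with a vertex $(x,y)$ of (P). Let $Q$ be a common denominator of its coordinates. Place $Qy_i$ *targets* at each facility $i$, and let each client $j$ *own* $Qx_{ij}$ of them. A target may have several owners. Client $j$ owns $Qr_j$ targets in all.

When $\mathcal A$ opens a facility, we release $Q$ *tokens* there, one at a time. A *state* consists of a time and the set of tokens released so far. We define activity and radii in a state as before, with $Qr_j$ tokens in place of $r_j$ facilities. Releasing tokens cannot increase a radius. So (1) holds for facility $i$ in every state in which fewer than $Q$ of its tokens have been released.

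**The matching.** When a token is released at time $t$, we match it to a nearest unmatched target, provided that there is one within distance $t$. We prefer targets at the token's own facility. Since a facility has at most $Q$ targets, all of them are matched once its last token has been released.

The *charging state* of a target $o$ is the state just before its partner is released. If $o$ has no partner, it is the final state. Write $u_j(o)$ for the radius of $j$ in this state, and $u_j(\tau)$ for its radius at time $\tau$. If $o$ is matched at time $t$ to a token at distance $\sigma$, define
$$\mathrm{cr}_j(o)=3\big(u_j(o)-c_{oj}\big)^++\int_0^t\big(u_j(\tau)-c_{oj}\big)^+\,d\nu_\sigma(\tau).$$
If $o$ is never matched, omit the integral. For a target $o$ at facility $i$, inequality (1) gives
$$\sum_j\mathrm{cr}_j(o)\le(3+\kappa)f_i. \tag{5}$$

**Lemma 6.2** *For every client $j$,*
$$Q\sum_{c\le r_j}\alpha_j^{(c)}\ \le\ \sum_o\mathrm{cr}_j(o)+(3+\epsilon)\sum_{o\text{ owned by }j}c_{oj}.$$

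**Proof :** For a token $p$ released at time $t_p$, put $a_p=\max(t_p,c_{pj})$. Consider the first state in which $j$ is inactive, and let $T$ be its time. Put the $Qr_j$ released tokens nearest to $j$ into $Qr_j$ *slots*, one per slot. These tokens have $a_p\le T$, and all other tokens have $a_p\ge T$. So their values $a_p$ add up to the left side of the claim.

Later, whenever a token is released at distance less than $u_j$, it replaces a farthest current occupant of a slot. Thus $u_j$ is always the distance to a farthest current occupant.

We assign the owned targets bijectively to the slots. If some occupant of a slot is matched to an owned target, the slot receives the partner of its earliest such occupant. The other slots receive the remaining owned targets arbitrarily.

Fix a slot. Let $p_0,p_1,\dots$ be its successive occupants, at distances $\rho_0>\rho_1>\cdots$ from $j$, and let $\alpha=a_{p_0}\le T$. Let $o$ be its target, and write $b=c_{oj}$, $u=u_j(o)$ and $\psi=\psi_b$. Let $X$ be the set of targets that are matched to occupants of the slot and are not owned by $j$. We claim that
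$$\alpha\le\psi(u)+\sum_{o'\in X}\mathrm{cr}_j(o'). \tag{6}$$
We have $\psi(u)\le\mathrm{cr}_j(o)+(3+\epsilon)b$, and different slots have disjoint sets $X$. So summing (6) over the slots proves the lemma.

*Case 1: $j$ is active in the charging state of $o$.* Then $o$ is matched at time $u$ to a token $p$ within distance $u$ of it, so $a_p\le u+b$. If $p$ is the first occupant of some slot, then that slot received $o$, and hence $p=p_0$. Otherwise $a_p\ge T$. In both cases $\alpha\le a_p\le u+b\le\psi(u)$.

*Case 2: $j$ is inactive in the charging state of $o$.* Let $p_k$ be the occupant in that state, so that $\rho_k\le u$. Put $\phi_{-1}=\alpha$ and $\phi_l=\min(\alpha,\psi(\rho_l))$ for $l\ge0$. Since $\phi_k\le\psi(u)$, it suffices to show the following. Whenever $0\le l\le k$ and $\phi_l<\phi_{l-1}$, the token $p_l$ has a partner $o_l\in X$ with $\mathrm{cr}_j(o_l)\ge\phi_{l-1}-\phi_l$.

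For such an $l$ we have $\alpha>\psi(\rho_l)\ge2\rho_l+b$. Token $p_l$ is released at time at least $\alpha$. For $l=0$ this holds because $\alpha>\rho_0$, and for $l\ge1$ because $T\ge\alpha$.

Since $p_l$ has already been released in the charging state of $o$, target $o$ is still unmatched just after that release. It lies within $\rho_l+b<\alpha$ of $p_l$. Hence $p_l$ is matched to some target $o_l\ne o$, at a distance $\sigma\le\rho_l+b$. If $j$ owned $o_l$, the slot would have received a target matched no later than $o_l$, and so not $o$. Therefore $o_l\in X$. Its distance from $j$ is at most $\rho_l+\sigma$.

If $l=0$, then $j$ is active just before the release, so $u_j(o_0)=\alpha$. This gives
$$\mathrm{cr}_j(o_0)\ge3(\alpha-2\rho_0-b)\ge\alpha-\psi(\rho_0)=\phi_{-1}-\phi_0.$$
If $l\ge1$, then $u_j(o_l)=\rho_{l-1}$, and $u_j(\tau)=\tau$ for all $\tau<\alpha$. By Lemma 6.1,
$$\begin{aligned}\mathrm{cr}_j(o_l)&\ge3(\rho_{l-1}-\rho_l-\sigma)^++\min\big(\alpha-\psi(\rho_l),3\sigma\big)\\&\ge\min\big(\alpha-\psi(\rho_l),\,3(\rho_{l-1}-\rho_l)\big)\ \ge\ \phi_{l-1}-\phi_l .\end{aligned}$$
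The last step uses that $\psi$ has slope at most 3. ■

**Theorem 6.3** *For arbitrary requirements and every $\epsilon\in(0,3]$, $\mathcal A$ is a $\big(\frac92+\frac32\ln\frac{12}\epsilon,\,3+\epsilon\big)$-approximation. Hence the infimum of the values $\gamma_c$ for which $\mathcal A$ is a $(\gamma_f,\gamma_c)$-approximation for some $\gamma_f$ is exactly 3.*

**Proof :** Sum Lemma 6.2 over the clients and apply (4) and (5). This bounds $Q$ times the cost of the output by $(3+\kappa)QF^*+(3+\epsilon)QC^*$. The matching lower bound is Theorem 2.2. ■

Taking $\epsilon=3$ shows that the ratio of $\mathcal A$ is less than 6.58. We leave open whether it equals 3.

### 6.2 Adding local search

Unlike augmentation, local search can close facilities that were opened by mistake. Fix $p\ge1$. A *$p$-move* opens at most $p$ facilities, closes at most $p$, and reassigns the clients, keeping the solution feasible. Let $\mathcal A^{(p)}$ run $\mathcal A$ and then make improving $p$-moves until none exists. For uniform requirements its ratio is at most 1.61.

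**Lemma 6.4** *If $\eta M>2p$, no $p$-move improves the output of $\mathcal A$ on $\mathcal T_1$.*

**Proof :** Every facility is at distance 1 or at least 3 from any given client. By Lemma 2.1, no move lowers the service cost of any client.

Consider a level-$k$ block in which the move closes $a\ge1$ of the level-$k$ centers. If the move opens $b$ facilities in the part of one of the block's level-$k$ clients, then that client's service cost rises by at least $2(a-b)$. Over these $M$ clients the rise is at least $2aM-2p$. This exceeds the saving $a(2-\eta)M$. Summing over all blocks proves the lemma. ■

The next proof follows the pattern of the analyses for UFL in [1, 3, 6], with a matching in place of the nearest-facility map.

**Lemma 6.5** *A solution that no 1-move improves costs at most 3 times the optimum.*

**Proof :** Let $S$ be its set of open facilities, with facility cost $F$ and service cost $C$. Let $O$ be an optimal set, with costs $F^*$ and $C^*$. Match each facility of $S\cap O$ to itself. Then repeatedly match a closest unmatched pair in $S\times O$, until one side is exhausted. For all $i\in S$ and $o\in O$, at least one of $i$ and $o$ has a partner within distance $c_{io}$ of it.

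Let $S_j$ and $O_j$ be the sets that serve $j$ in the two solutions. Extend the matched pairs in $S_j\times O_j$ to a bijection $\pi_j:S_j\to O_j$, and put
$$P=\sum_j\sum_{i\in S_j}\big(c_{ij}-c_{\pi_j(i)j}\big)^+.$$
Then $C\le C^*+P$.

If the term for $(j,i)$ is positive, then $o=\pi_j(i)$ is not in $S$. Otherwise $o$, being closer than $i$, would lie in $S_j$ and satisfy $\pi_j(o)=o$. Since opening $o$ is not an improvement, the terms involving $o$ add up to at most $f_o$. Hence $P\le F^*$.

For $i\in S\setminus O$, consider closing $i$ and opening its partner, if it has one. This partner is not in $S$. Each client $j$ with $i\in S_j$ needs a replacement for $i$. Let $o=\pi_j(i)$, and use the first case that applies.

- If the partner of $i$ is $o$, use $o$.
- If $i$ has a partner within distance $c_{io}$, use that partner. It lies within $2c_{ij}+c_{oj}$ of $j$.
- Otherwise, $o$ has a partner $i'\ne i$ within distance $c_{io}$. By the definition of $\pi_j$, $i'\notin S_j$. Use $i'$, which lies within $c_{ij}+2c_{oj}$ of $j$.

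In each case the cost of $j$ rises by at most $2c_{oj}+(c_{ij}-c_{oj})^+$. None of these moves is an improvement, so summing over $i$ gives $F\le F^*+2C^*+P$. Therefore
$$F+C\le F^*+3C^*+2P\le3(F^*+C^*).\qquad ■$$

**Theorem 6.6** *For arbitrary requirements and every fixed $p\ge1$, the ratio of $\mathcal A^{(p)}$ is exactly 3.*

**Proof :** The upper bound is Lemma 6.5. For the lower bound, take $M>2p/\eta$ in the proof of Theorem 2.2 and apply Lemma 6.4. ■

## 7 The fault-tolerant $k$-median problem

Following [15], this problem is FTFL, including opening costs, with the restriction that at most $k$ facilities are open. The algorithm of [15] uses the Lagrangian method of Jain and Vazirani [12]. It runs $\mathcal A$ with opening costs $2(f_i+\Delta)$, where $\Delta\ge0$. If more than $k$ facilities open at $\Delta=0$, it searches for a run that opens exactly $k$, or for two runs with arbitrarily close values of $\Delta$ whose counts lie on either side of $k$. Its output uses only facilities opened in these runs.

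Our instance has $n$ *gadgets*, and $k=2n$. A gadget is a path $a$–$z$–$b$ with edges of length 1. There are facilities at $z$, $a$ and $b$, with costs $0$, $1/n$ and $2/n$ respectively. Each of $a$ and $b$ has a client of weight 1 and requirement 1. At $z$ there is a client of weight $1/n$ and requirement 2.

Let $\Lambda=10n$. One further point $v$ has a facility of cost 0, and a client of weight $4/\Lambda$ and requirement 1. Any two distinct points that do not share a gadget are at distance $\Lambda$. Opening $a$ and $b$ in every gadget is feasible, and costs $3+2+4=9$.

**Lemma 7.1** *If $\Delta<2$, then $\mathcal A$ opens more than $k$ facilities. If $\Delta\ge3/2$, then it does not open $b$ in any gadget.*

**Proof :** Let $\Delta<2$, so that all modified costs are less than 8. Suppose a gadget has fewer than two open facilities at time $8n+1<\Lambda$. Then its client at $z$ is still active and offers at least 8 to each closed one, contradicting (1). Similarly, the facility at $v$ opens by time $\Delta\Lambda/2<\Lambda$. So at least $2n+1$ facilities open.

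Now let $\Delta\ge3/2$, so that all modified costs are at least 3. Fix a gadget. Clients outside it make equal offers to $a$, $z$ and $b$. While all three are closed, the clients at $a$ and $b$ have a common radius $u$.

- If $u<2$, then $t=u$, and $a$ and $b$ are each offered less than 3.
- If $u\ge2$, these two clients together offer $2u-2$ to each of the three facilities. So $z$ is offered at least as much as $a$ and $b$, and it is strictly cheaper.

Thus only $z$ can be the first to open. While $a$ and $b$ are both closed they receive equal offers, so only $a$ can be the second. Once $z$ and $a$ are open, every radius in the instance is at most $\Lambda$, and the radii in the gadget are at most 1. From then on, $b$ is offered at most 1. ■

**Theorem 7.2** *The fault-tolerant $k$-median algorithm of [15] has unbounded ratio on instances with requirements in $\{1,2\}$.*

**Proof :** By Lemma 7.1, a run that opens at most $k$ facilities has $\Delta\ge2$. So the runs from which the output is drawn have $\Delta\ge3/2$, and the output contains no facility $b$. Each of the $n$ clients at a point $b$ then pays at least 1, while the optimum is at most 9. ■
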